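# A Short Proof of the Rebholz–Xiao Residual Bounds for Anderson Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rebholz and Xiao showed that one step of Anderson acceleration (AA), applied to a fixed point method of order $r$, satisfies a residual bound with exponent $\frac{r+1}{2}$. Their theorem assumes Hölder, smoothness and nondegeneracy conditions, and its constant depends on the AA coefficients. We prove it for all depths at once by applying the triangle inequality to three identities, with no derivatives or inner products. Their superlinear hypothesis, read literally, admits only constant maps. For undamped steps near the fixed point, our proof also works under the usual definition of order $r>1$. Under that definition we further show that undamped depth one AA, started close enough to the fixed point, has R-order at least $\frac{1+\sqrt{4r-3}}{2}\ge\min\{2,\frac{r+1}{2}\}$.

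**Keywords** Anderson acceleration · Residual bounds · Superlinear convergence · Sublinear convergence

## 1 Introduction

Anderson acceleration (AA) replaces the fixed point update $x_k=g(x_{k-1})$ by an affine combination of the last $m+1$ values of $g$, with weights that minimize the same combination of residuals. It originates in [1], and [13] describes its implementation and several applications. For linearly converging iterations, local convergence was proved in [12], and the improvement in the rate was explained in [3, 6, 7] through the gain of the minimization problem.

Rebholz and Xiao [11] treated iterations of order $r\neq1$. With residuals $w_{j+1}=g(x_j)-x_j$, their main theorem is the bound

$$\|w_{k+1}\|\le C\big(T^{\frac{r+1}{2}}+T^2\big). \tag{1.1}$$

Here $T=\|w_k\|$ for $m=1$, $T=\|w_k\|+\|w_{k-1}\|$ for $m=2$, and $T=\|w_k\|+\dots+\|w_{k-m}\|$ for general $m$ [11, Theorems 3.5, 3.8, 3.9]. The hypotheses are recalled in Sect. 3.2. Their proof combines a Taylor remainder estimate, relations from the least squares problem, lemmas on successive iterates, and the polarization identity. It is carried out separately for $m=1$ and $m=2$, and the general case is stated by analogy.

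This paper gives one short proof for every $m$. The idea is to compare all the iterates with a single reference point $z$. Their distances from $z$ are bounded by a multiple of the sum of the stored residual norms, and the new residual is a linear combination of the differences $g(x_j)-g(z)$. Taking $z=x_{k-1}$ proves (1.1) from a subset of the hypotheses of [11]. Taking $z$ to be the fixed point covers undamped steps of methods such as Newton's near a regular root. As in [11], the constant can grow when the oldest residual is left out of $T$. We therefore add a local result on the asymptotic order for $m=1$, which is not needed for (1.1).

Several ingredients have precedents. Expansions of the residual in differences of values of $g$ appear in [3, 6, 11], and the nondegeneracy condition is from [6]. Expanding about the fixed point and comparing errors with residuals is standard in the local theory [5, 12]. For contractions and $m=1$, residual bounds that use only a Lipschitz constant appear in [2] and [9, Sect. 3.3]; the latter is the closest argument to ours that we know. Our treatment of the oldest residual simplifies the depth two inequality [11, (3.8)]. The polarization argument of [11] is also used in [14] for Newton's method on the Navier–Stokes equations. Later papers quote the result of [11], for instance [4, 5], but we know of no other proof of it.

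Section 2 sets out the notation and the algorithm. Section 3 contains the proof of (1.1), Sect. 4 treats the asymptotic order, and Sect. 5 concludes.

## 2 Mathematical Preliminaries

### 2.1 Fixed Points and Convergence Order

Let $X$ be a normed space, for example a Hilbert space as in [11], and let $g:D\subset X\to X$ have a fixed point $x^*\in D$. The fixed point iteration has order $r>1$ on $D$ if, for some $L>0$,

$$\|g(x)-x^*\|\le L\|x-x^*\|^r\qquad\text{for all }x\in D. \tag{2.1}$$

A sequence converges to $x^*$ with R-order at least $q>1$ if $\|x_k-x^*\|\le Ct^{q^k}$ for some $C>0$ and $0\le t<1$.

### 2.2 Anderson Acceleration

AA with depth $m\ge1$ starts from $x_0$ and $x_1=g(x_0)$. For $k\ge2$, let $J$ be the set of indices $j$ with $\max\{0,k-m-1\}\le j\le k-1$. The algorithm chooses coefficients $\alpha_j$, $j\in J$, that have sum one and minimize the norm of

$$w^\alpha=\sum_{j\in J}\alpha_jw_{j+1},\qquad w_{j+1}=g(x_j)-x_j.$$

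It then sets

$$x_k=\sum_{j\in J}\alpha_jg(x_j)=\sum_{j\in J}\alpha_jx_j+w^\alpha. \tag{2.2}$$

This is the undamped update, which is the one used in the proofs of [11, Sect. 3]. Damping is covered in Remark 3.7. The iterates are understood to lie in $D$.

Since $\alpha_{k-1}=1$ with all other coefficients zero is admissible,

$$\|w^\alpha\|\le\|w_k\|. \tag{2.3}$$

We use nothing else about the minimization.

Fix a step $k\ge m+1$. This loses nothing, because an earlier step is a step of smaller depth. Define

$$A=\sum_{j\in J}|\alpha_j|\ge1,\qquad a=\alpha_{k-m-1},\qquad S=\sum_{i=k-m+1}^{k}\|w_i\|,\qquad W=S+\|w_{k-m}\|.$$

Thus $W$ sums all the stored residual norms, $S$ omits the oldest, and $a$ is the coefficient of the oldest. The nondegeneracy condition assumed in [6] and [11, (2.6)] is that, for some $\sigma>0$,

$$\|w_{i+1}-w_i\|\ge\sigma\|x_i-x_{i-1}\|,\qquad k-m\le i\le k-1. \tag{2.4}$$

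## 3 Residual Bounds for Fixed Point Methods of General Order

**Assumption 3.1** There are constants $p,L>0$ for which one of the following holds.

(a) $\|g(x)-g(y)\|\le L\|x-y\|^p$ for all $x,y\in D$, and (2.4) is satisfied.

(b) $p>1$, $\|g(x)-x^*\|\le L\|x-x^*\|^p$ for all $x\in D$, and $L\|x_j-x^*\|^{p-1}\le\frac12$ for $j\in J$. In this case (2.4) is not required, and we put $\sigma=1$ in the formulas below.

**Remark 3.2** Case (a) suffices for the theorems of [11] as stated. However, on a convex set a Hölder condition with exponent $p>1$ forces $g$ to be constant. Indeed, cutting a segment into $n$ equal parts gives $\|g(x)-g(y)\|\le Ln^{1-p}\|x-y\|^p\to0$. We include case (b) so that the result applies to actual superlinear methods. It is the usual definition (2.1), with the stored iterates close to $x^*$.

### 3.1 A One-Step Bound for Every Depth

**Theorem 3.3** (One-step bound for $m\ge1$) *Let Assumption 3.1 hold, and put $K=L(1+A)(1+2A/\sigma)^p$. Then the step (2.2) satisfies*

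$$\|w_{k+1}\|\le KW^p\qquad\text{and}\qquad\|w_{k+1}\|\le K(BS)^p, \tag{3.1}$$

*where $B=(1+A)/|a|$ if $a\ne0$, and $B=1$ if $a=0$.*

*Proof* Let $z=x_{k-1}$ in case (a) and $z=x^*$ in case (b). In both cases $\|g(x)-g(z)\|\le L\|x-z\|^p$ on $D$, and

$$\|x_j-z\|\le 2W/\sigma\qquad\text{for }j\in J. \tag{3.2}$$

In case (a), (3.2) follows by summing $\|x_i-x_{i-1}\|\le(\|w_{i+1}\|+\|w_i\|)/\sigma$ over $j<i\le k-1$. In case (b), it follows from $\|w_{j+1}\|\ge\|x_j-x^*\|-\|g(x_j)-x^*\|\ge\frac12\|x_j-x^*\|$.

The coefficients sum to one, so (2.2) gives

$$x_k-z=\sum_{j\in J}\alpha_j(x_j-z)+w^\alpha, \tag{3.3}$$

$$w_{k+1}=\big(g(x_k)-g(z)\big)-\sum_{j\in J}\alpha_j\big(g(x_j)-g(z)\big). \tag{3.4}$$

By (3.2), (3.3) and (2.3), the point $x_k$ and all the $x_j$, $j\in J$, lie within $(1+2A/\sigma)W$ of $z$. Taking norms in (3.4) now gives $\|w_{k+1}\|\le KW^p$.

If $a=0$, the same argument with the oldest index deleted from $J$ gives this bound with $S$ in place of $W$. If $a\neq0$, take norms in

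$$a\,w_{k-m}=w^\alpha-\sum_{j=k-m}^{k-1}\alpha_jw_{j+1}$$

to get $|a|\,\|w_{k-m}\|\le(1+A-|a|)S$. Adding $|a|S$ to both sides shows that $W\le BS$. □

### 3.2 The Exponent $\frac{r+1}{2}$

In [11] the set $D$ is bounded and convex, (2.4) holds, and the coefficients are uniformly bounded. Assumption 3.1 of that paper also requires one of the following for all $x,y\in D$:

- **(H1)** $r>1$ and $\|g(x)-g(y)\|\le L_0\|x-y\|^r$;
- **(H2)** $0<r\le1$ and $\|g(x)-g(y)\|\le C_0\|x-y\|$.

Its remaining conditions are a bound $\|g'(x)\|\le C_1\|x\|$, Lipschitz continuity of $g'$, and, alongside (H2), a Hölder bound with constant $L_0$ whose exponent is the local order $r$ and equals one at $x^*$. The next theorem needs none of these three.

**Theorem 3.4** (The bounds of Rebholz and Xiao) *Let $m\ge1$, let $D$ be bounded, and assume (2.4) and either (H1) or (H2). Then for both $T=W$ and $T=S$,*

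$$\|w_{k+1}\|\le C\big(T^{\frac{r+1}{2}}+T^2\big). \tag{3.5}$$

*For $T=W$, the constant depends only on $\sigma$, an upper bound for $A$, and either $r,L_0,\operatorname{diam}D$ under (H1) or $C_0$ under (H2). For $T=S$, it depends also on $a$.*

The case $T=W$ is Theorem 3.9 of [11]. The case $T=S$ gives Theorem 3.5 of [11] when $m=1$ and Theorem 3.8 when $m=2$. No coefficient has to be nonzero.

*Proof* Under (H1), apply Theorem 3.3 in case (a) with $p=\frac{r+1}{2}$ and $L=L_0(\operatorname{diam}D)^{\frac{r-1}{2}}$. Under (H2), apply it with $p=1$ and $L=C_0$, and note that $T\le T^{\frac{r+1}{2}}$ if $T\le1$ and $T\le T^2$ if $T\ge1$. □

This completes the proof of (1.1). The following remarks compare the statement with that of [11].

**Remark 3.5** (The exponent) In [11], $\|w_{k+1}\|^2$ is estimated using a product of a term of order $r$ and a term of order one, which produces the exponent $\frac{r+1}{2}$. For a method of order $r>1$ near its fixed point, case (b) of Theorem 3.3 keeps the full exponent $r$. This implies (3.5) in that setting too, since there $S\le W\le\frac32(m+1)(2L)^{-1/(r-1)}$. For $r<1$, the proof shows that (3.5) follows from a linear bound, so (3.5) alone does not establish a speedup.

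**Remark 3.6** (The constants) The proofs in [11] use $C_1$ and the size of the iterates where we use $C_0$ or $\operatorname{diam}D$. Our constants can be written in their terms. Under the hypotheses of [11], suppose that the stored iterates are within distance one of $x^*$. Then $\|x_k-x^*\|\le AL_0$ by (2.2), so we may intersect $D$ with the closed ball about $x^*$ of radius $R=\max\{1,AL_0\}$. This convex set has diameter at most $2R$, and on it we may take $C_0=C_1(\|x^*\|+R)$.

**Remark 3.7** (Damping) For the damped update $x_k=\sum_j\alpha_jx_j+\beta w^\alpha$ with $0<\beta\le1$, the last term of (3.3) becomes $\beta w^\alpha$, and (3.4) gains the term $(1-\beta)w^\alpha$. Both bounds in (3.1) therefore hold with $(1-\beta)\|w_k\|$ added. Theorem 3.4 remains true. Under (H2) the added term is at most $T$. Under (H1) with $D$ convex, $g$ is constant, so $w_2=0$, and $w_{k+1}=(1-\beta)w^\alpha$ vanishes for all $k\ge2$ by (2.3) and induction.

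## 4 Asymptotic Order for Depth $m=1$

The constant in the bound by $S$ grows as $a\to0$. The same happens in [11], through the factor $1/|\alpha^j|$ in inequality (3.4) of that paper. For arbitrary stored iterates and $p>1$, some such growth is unavoidable. To see this, take $g(x)=x^2$ on $\mathbb R$, $m=1$, $x_{k-2}=u$ and $x_{k-1}=v$, with $0<v<u\le\frac14$. Then

$$x_k=\frac{uv}{u+v-1}.$$

As $v\to0$ with $u$ fixed, we have $a\to0$, $A\to1$ and $w_k\to0$, while $|w_{k+1}|/|w_k|\to u/(1-u)>0$.

A one-step bound of this kind therefore does not by itself give an asymptotic order. We now prove directly, in the sense of R-order, the lower bound $\min\{2,\frac{r+1}{2}\}$ stated in [11, Sect. 5]. No bound on the coefficients is assumed. If an iterate equals $x^*$, the algorithm stops and all later iterates are taken to be $x^*$.

**Theorem 4.1** (R-order for $m=1$) *Let (2.1) hold with $r>1$ on the closed ball of radius $\rho$ about $x^*$, where $90L\rho^{r-1}\le1$. If $x_0$ lies in this ball, then undamped AA with $m=1$ stays in the ball and converges to $x^*$ with R-order at least*

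$$q=\frac{1+\sqrt{4r-3}}{2}\ \ge\ \min\Big\{2,\frac{r+1}{2}\Big\}.$$

**Remark 4.2** For $r=2$, $q$ is the order $1.618\ldots$ obtained for AA-Newton in [11, Sect. 4]; superlinear convergence of that method was shown in [8]. For $r=3$ we get $q=2$, which agrees with the AA-Chebyshev test in [11]. In one dimension, depth one AA is the secant method for $g(x)-x$, and the number $q$ appears in Raydan's analysis of that method [10].

*Proof* Write $\varepsilon_j=\|x_j-x^*\|$. For $x_j$ in the ball, $\frac12\varepsilon_j\le\|w_{j+1}\|\le\frac32\varepsilon_j$. Also $\varepsilon_1\le L\varepsilon_0^r\le\varepsilon_0/6$.

Suppose inductively that $0<\varepsilon_{k-1}\le\varepsilon_{k-2}/6$ and $\varepsilon_{k-2}\le\rho$. Then

$$\|w_{k-1}-w_k\|\ge\tfrac12\varepsilon_{k-2}-\tfrac32\varepsilon_{k-1}\ge\tfrac14\varepsilon_{k-2}.$$

By (2.3), the vector $a(w_{k-1}-w_k)=w^\alpha-w_k$ has norm at most $3\varepsilon_{k-1}$. Hence $|a|\le12\varepsilon_{k-1}/\varepsilon_{k-2}\le2$, and (2.2) gives

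$$\varepsilon_k\le L\big(|1-a|\,\varepsilon_{k-1}^r+|a|\,\varepsilon_{k-2}^r\big)\le15L\,\varepsilon_{k-1}\varepsilon_{k-2}^{r-1}\le\varepsilon_{k-1}/6.$$

This closes the induction.

Put $d_j=(15L)^{1/(r-1)}\varepsilon_j$, so that $d_0<1$, $d_1\le d_0^r$ and $d_k\le d_{k-1}d_{k-2}^{r-1}$. Since $1<q\le r$ and $q^2=q+r-1$, induction yields $d_k\le d_0^{q^k}$. Finally, $\sqrt{4r-3}\ge r$ for $1\le r\le3$, and $q\ge2$ for $r\ge3$. □

## 5 Conclusions

Under the hypotheses of [11], the residual bounds with exponent $\frac{r+1}{2}$ follow at every depth from the triangle inequality, once the iterates are compared with a single reference point. The argument uses no differentiability or Hilbert space structure, and the minimization enters only through $\|w^\alpha\|\le\|w_k\|$. For undamped steps near the fixed point, it also applies under the usual definition of superlinear order. In that setting a separate short argument gives R-order at least $\frac{1+\sqrt{4r-3}}{2}$ for $m=1$. We have not addressed asymptotic orders for $m\ge2$, including the separate AA-Newton analysis of those depths in [11, Sect. 4].
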